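\documentclass[a4paper]{scrartcl}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\RedeclareSectionCommand[indent=0pt]{subparagraph}

\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\TSAT}{\mathrm{TSAT}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\EXPSPACE}{\mathrm{EXPSPACE}}
\newcommand{\Hor}{\mathrm{Hor}}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\sel}{\hookrightarrow}
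\newcommand{\bor}{\varovee}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\fm}[1]{\mathit{#1}}

\title{A Trichotomy for Satisfiability of Synchronous Team LTL with First-Order Definable Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\section*{Abstract}
Krebs, Meier, Virtema, and Zimmermann proved that satisfiability of LTL under synchronous team semantics is $\PSPACE$-complete, with or without dependence atoms.
We determine how far this result extends.
For every finite set of first-order definable generalised atoms, satisfiability is $\PSPACE$-complete, $\Sigma^0_1$-complete, or $\Sigma^1_1$-complete.
All three cases occur, and a finite test tells them apart.
In particular, unary inclusion atoms alone yield $\Sigma^1_1$-completeness, and two atoms that each preserve the $\PSPACE$ bound can be undecidable together.
Outside the first case, forbidding atoms below temporal operators still leaves an $\EXPSPACE$-complete problem.
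Finally, we admit arbitrary hyperproperties over finitely many propositions as atoms.
In every such extension, either each satisfiable formula has a model with one trace, or satisfiability is $\Sigma^1_1$-hard.
\end{abstract}

\section{Introduction}

Many security requirements compare several executions of a system.
They are \emph{hyperproperties}~\cite{CS10}, that is, properties of sets of traces.
Some of them forbid combinations of traces: two executions with the same input must not give different outputs.
Others demand that traces exist: an execution that handles a secret must be accompanied by one that looks the same and handles a different secret.
A specification that mixes such requirements can easily be contradictory, so one would like to test it for satisfiability.

\subparagraph*{HyperLTL}
HyperLTL specifies hyperproperties by placing trace quantifiers in front of an LTL formula~\cite{CFKMRS14}.
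For this logic, the source of the difficulty of satisfiability is well understood.
Finkbeiner and Hahn~\cite{FH16} proved that the problem is $\PSPACE$-complete without quantifier alternation, $\EXPSPACE$-complete for the prefix $\exists^*\forall^*$, and undecidable for $\forall\exists$.
Fortin et al.~\cite{FKTZ21} proved that the full problem is $\Sigma^1_1$-complete.

\subparagraph*{Team Semantics}
Krebs et al.~\cite{KMVZ18} proposed a different approach, based on the team semantics of dependence logic~\cite{V07}.
An LTL formula is evaluated directly on a set of traces, called a team, and further expressive power is obtained by adding \emph{generalised atoms}~\cite{K15}.
Under their synchronous semantics, they showed that path checking remains $\PSPACE$-complete for every finite set of first-order definable atoms.
For satisfiability, they obtained the same bound for dependence atoms, by observing that a satisfiable formula has a model with one trace.
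They asked about the effect of inclusion atoms~\cite{G12} and independence atoms~\cite{GV13}.

Later work gave lower bounds for extensions by new connectives.
With Boolean negation, satisfiability is equivalent to third-order arithmetic~\cite{L20}.
Virtema et al.~\cite[Cor.~4]{VHFKY21} proved $\Sigma^0_1$-hardness for inclusion atoms together with Boolean disjunction, and $\Sigma^1_1$-hardness when a universal subteam quantifier is added as well.
The overview in~\cite[Fig.~1]{KMVZ24} accordingly lists satisfiability with Boolean disjunction and first-order definable atoms as $\Sigma^0_1$-hard, without an upper bound.

\subparagraph*{Our Contribution}
We classify satisfiability under synchronous semantics for every finite set of first-order definable atoms (Theorem~\ref{thm:main}).
As in~\cite{KMVZ18}, the arguments of these atoms are propositions.
Roughly, a set of atoms is \emph{hereditary} if, for some fixed number~$c$, each atom stays true when a team is replaced by $c$ copies of one of its traces, or by the empty team.
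It is \emph{hereditary at infinity} if copying is only required for traces whose initial value is shared by infinitely many others.
These two conditions determine both the complexity and the size of smallest models, see Figure~\ref{fig:overview}.

\begin{figure}[t]
\centering\small
\begin{tabular}{lllll}\toprule
& \multicolumn{3}{c}{atoms may occur} & \\\cmidrule(lr){2-4}
set of atoms & not below $\G,\U,\R$ & not below $\G,\R$ & anywhere & smallest models\\\midrule
hereditary & $\PSPACE$ & $\PSPACE$ & $\PSPACE$ & of bounded size\\
only at infinity & $\EXPSPACE$ & $\Sigma^0_1$ & $\Sigma^0_1$ & finite\\
neither & $\EXPSPACE$ & $\Sigma^0_1$ & $\Sigma^1_1$ & countable\\\bottomrule
\end{tabular}
\caption{Satisfiability for finite sets of first-order definable atoms (Theorems~\ref{thm:main} and~\ref{thm:restricted}). Each problem is complete for the class shown.}\label{fig:overview}
\end{figure}

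Independence atoms fall into the first case and inclusion atoms into the third.
This raises the $\Sigma^0_1$ lower bound of Virtema et al.\ to $\Sigma^1_1$, removes the need for Boolean disjunction, and adds a matching upper bound.
The middle case contains the combination of a key constraint and an anonymity constraint, although each of them alone is in the first case.
Logics in the middle case can force finite teams whose size has no computable bound, but an ultrafilter argument shows that they cannot force infinite ones.

The lower bound is not tied to first-order definability.
If arbitrary hyperproperties over finitely many propositions serve as atoms, then a single satisfiable formula without a one-trace model makes satisfiability $\Sigma^1_1$-hard (Theorem~\ref{thm:general}).
For such extensions, the one-trace property used by Krebs et al.\ is therefore necessary for decidability.

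Our undecidability proofs store the rows of a tiling in traces that carry a position marker, an idea from work on HyperLTL~\cite{FZ17,FKTZ21}.
There, a $\forall\exists$ prefix supplies the next trace.
Here, this ability has to be extracted from an unknown atom, and the last two cases differ in whether an infinite construction can be started at all.

\section{Preliminaries}

Following~\cite{KMVZ24}, the set $\ap$ of propositions is countably infinite, so fresh propositions are always available.

\subparagraph*{Computational Complexity}
Hardness for $\PSPACE$ and $\EXPSPACE$ refers to polynomial-time many-one reductions.
Hardness for $\Sigma^0_1$ and $\Sigma^1_1$ refers to computable many-one reductions.
Classical LTL satisfiability is $\PSPACE$-complete~\cite{SC85}.

A \emph{tiling system} consists of a finite set $\Delta$, relations $\Hor,\Ver\subseteq\Delta^2$, and distinct tiles $d_0,d_1\in\Delta$.
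A \emph{tiling} of $A\subseteq\N^2$ is a map $f\colon A\to\Delta$ such that $(f(i,n),f(i+1,n))\in\Hor$ and $(f(i,n),f(i,n+1))\in\Ver$ whenever the two cells concerned are in~$A$.

\begin{proposition}[\cite{H85,vEB97}]\label{prop:tiling}
Given a tiling system, it is
\begin{enumerate}
\item $\Sigma^1_1$-hard to decide whether $\N\times\N$ has a tiling with $f(i,0)=d_0$ for infinitely many~$i$;
\item $\Sigma^0_1$-hard to decide whether, for some $N$, the strip $\N\times\{0,\dots,N\}$ has a tiling with $f(0,0)=d_0$ and $f(0,N)=d_1$;
\item $\EXPSPACE$-hard to decide, given also $k\ge1$ in unary, whether $\{0,\dots,2^k-1\}\times\N$ has a tiling with $f(0,0)=d_0$.
\end{enumerate}
\end{proposition}

The first item is Harel's recurring tiling problem.
The others come from the usual simulation of a deterministic Turing machine, in which the corner tile forces row $n$ to describe the $n$-th configuration.
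No boundary conditions are needed if each cell records on which side of the head it lies.
For the second item, the machine erases its tape and halts on the leftmost cell.
For the third, it uses exponential space and runs forever in place of accepting.

\subparagraph*{Team Semantics for LTL}
A \emph{trace} is a sequence $t\in(2^\ap)^\omega$, and a \emph{team} is a set of traces.
We write $t[n,\infty)$ for $t(n)t(n+1)\cdots$ and $t\res P$ for the restriction of $t$ to the propositions in~$P$.
Both operations are applied to teams elementwise.
Note that distinct traces of $T$ may coincide in $T[n,\infty)$.

Formulas are built from literals $p,\neg p$ with $\land,\lor,\X,\F,\G,\U,\R$.
We only consider the synchronous semantics of~\cite{KMVZ18}:
\begin{tabbing}
\quad$T\models\psi\land\chi$\quad\= if\quad\=\kill
\quad$T\models p$ \> if \> $p\in t(0)$ for all $t\in T$,\\
\quad$T\models\neg p$ \> if \> $p\notin t(0)$ for all $t\in T$,\\
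\quad$T\models\psi\land\chi$ \> if \> $T\models\psi$ and $T\models\chi$,\\
\quad$T\models\psi\lor\chi$ \> if \> $T_1\models\psi$ and $T_2\models\chi$ for some $T_1,T_2$ with $T_1\cup T_2=T$,\\
\quad$T\models\X\psi$ \> if \> $T[1,\infty)\models\psi$,\\
\quad$T\models\F\psi$ \> if \> $T[k,\infty)\models\psi$ for some $k$,\\
\quad$T\models\G\psi$ \> if \> $T[k,\infty)\models\psi$ for all $k$,\\
\quad$T\models\psi\U\chi$ \> if \> for some $k$: $T[k,\infty)\models\chi$ and $T[k',\infty)\models\psi$ for all $k'<k$,\\
\quad$T\models\psi\R\chi$ \> if \> for all $k$: $T[k,\infty)\models\chi$ or $T[k',\infty)\models\psi$ for some $k'<k$.
\end{tabbing}
The connective $\lor$ is called \emph{splitjunction}. Its two parts may overlap or be empty.
The Boolean disjunction $\psi\bor\chi$ holds in $T$ if $T\models\psi$ or $T\models\chi$.
It is not part of the logic and our lower bounds do not use it, but we allow it in all upper bounds.

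\subparagraph*{Atoms}
An $r$-ary \emph{first-order definable generalised atom}, or \emph{FO atom}, $D$ is given by a first-order sentence with equality over unary predicates $A_1,\dots,A_r$.
We have $T\models D(p_1,\dots,p_r)$ if this sentence holds in the structure with universe $T$ and $A_i=\{t\in T\mid p_i\in t(0)\}$.
The universe may be empty.

An $r$-ary \emph{hyperproperty atom} $H$ is any set of subsets of $(\{0,1\}^r)^\omega$.
We have $T\models H(\bar p)$ if the set of sequences of values that $\bar p$ takes on the traces of $T$ belongs to~$H$.
A \emph{HyperLTL atom} is a hyperproperty atom defined by a sentence $Q_1\pi_1\cdots Q_n\pi_n.\,\psi$.
Here, the quantifiers range over the team, and $\psi$ is a classical LTL formula whose propositions $p_{\pi_i}$ refer to the value of $p$ on the trace $\pi_i$.

For a set $\D$ of atoms, $\LTL(\D)$ allows these atoms, applied to any propositions, as additional atomic formulas.
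We do not count literals as atoms, and we call a formula without atoms \emph{pure}.
A \emph{model} of a formula is a non-empty team that satisfies it.
\begin{description}\itemsep0mm
\item[Problem:] Team satisfiability, $\TSAT(\D)$.
\item[Input:] An $\LTL(\D)$-formula $\varphi$.
\item[Question:] Does $\varphi$ have a model?
\end{description}

\section{Basic Properties}

The \emph{profile} of a team with respect to $\bar p$ is the map $\mu\colon\{0,1\}^r\to\N\cup\{\infty\}$ that counts, for each $v$, the traces on which $\bar p$ initially has value~$v$.
Given a finite set of FO atoms, let $q\ge1$ bound the quantifier ranks of their definitions.
By the Ehrenfeucht--Fra\"iss\'e game on unary structures, the truth of each atom depends only on the numbers $\min(\mu(v),q)$.
We therefore identify an FO atom with the set of profiles that satisfy it.
We write $\mathbf 0$ for the profile of the empty team, and $c\cdot v$ for the profile of $c$ traces that all have value~$v$.

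\begin{definition}\label{def:hereditary}
A finite set $\D$ of FO atoms is \emph{hereditary} if there is an integer $c\ge1$ such that, for all $D\in\D$ and $\mu\in D$,
\[
\mathbf 0\in D\qquad\text{and}\qquad c\cdot v\in D\ \text{ for every $v$ with }\mu(v)\ge1 .
\]
It is \emph{hereditary at infinity} if this holds with $\mu(v)=\infty$ in place of $\mu(v)\ge1$.
\end{definition}

Both conditions are decidable, since it suffices to inspect $c\le q$ and profiles with values in $\{0,\dots,q-1,\infty\}$.

\begin{example}\label{ex:atoms}
Dependence and independence atoms hold in all teams with at most one trace.
Every finite set of them is hereditary with $c=1$.

The inclusion atom $p\subseteq p'$ says that every initial value of $p$ in the team is also an initial value of~$p'$.
It holds if the values $(1,0)$ and $(0,1)$ both occur infinitely often, but it fails for every $c\cdot(1,0)$.
So it is not hereditary at infinity.

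Let $\mathrm{key}(p)$ say that no two traces initially agree on~$p$.
Let $\mathrm{anon}(p)$ say that every trace initially agrees on $p$ with some other trace.
The first atom is hereditary, but only with $c=1$.
The second is hereditary, but only with $c\ge2$.
Thus $\{\mathrm{key},\mathrm{anon}\}$ is not hereditary.
It is hereditary at infinity with $c=2$, because no infinite team satisfies $\mathrm{key}(p)$.
\end{example}

Pure formulas hold in the empty team, are preserved under taking subteams, and have their classical meaning on one-trace teams~\cite{KMVZ18}.
A formula built from literals with $\land,\lor,\X,\G$ is \emph{flat}: by induction, it holds in a team if and only if it holds on each of its traces.

Suppose that a team satisfies a formula whose main operator is temporal.
Then it meets a set of \emph{requirements} of the form ``the $k$-th suffix of the team satisfies $\chi$'', with $\chi$ an immediate subformula, such that every team meeting them satisfies the formula.
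One requirement suffices for $\X$ and $\F$, finitely many for $\U$, and countably many for $\G$ and~$\R$.

\begin{lemma}\label{lem:basic}
Let $\varphi\in\LTL(\D)$, and let $P$ contain its propositions.
\begin{enumerate}
\item If every atom of $\D$ that holds in some team holds in $\emptyset$, then $T\models\varphi$ implies $\emptyset\models\varphi$.
\item If $\D$ consists of hyperproperty atoms, then $T\models\varphi$ depends only on $T\res P$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are proved by induction.
For the first, note that $T\models\psi\U\chi$ and $T\models\psi\R\chi$ each imply that some team satisfies $\chi$, and that both formulas hold in $\emptyset$ if $\chi$ does.
For the second, if $T\res P=T'\res P$, then a split $T_1\cup T_2$ of $T$ is matched by the sets $T_i'=\{t\in T'\mid t\res P\in T_i\res P\}$.
The remaining cases are immediate.
\end{proof}

We need two abbreviations.
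A \emph{guard} is a formula built from literals with $\land,\lor,\X$.
For a guard $\alpha$, let $\neg\alpha$ be its classical negation in negation normal form, and let $\alpha\to\psi$ stand for $\neg\alpha\lor\psi$.
As in~\cite{L20}, we use
\[
\alpha\sel\psi\;:=\;\neg\alpha\lor(\alpha\land\psi).
\]
By flatness, this holds in $T$ if and only if the subteam $\{t\in T\mid t\models\alpha\}$ \emph{selected} by $\alpha$ satisfies~$\psi$.
Next, put
\begin{align*}
\fm{clock}&:=e\land\G\bigl((e\land\X\neg e)\lor(\neg e\land\X e)\bigr),\\
\fm{const}(p)&:=\bigl(p\U(\neg p\lor e)\bigr)\land\bigl(p\U(\neg p\lor\neg e)\bigr).
\end{align*}
On any suffix of a team satisfying $\fm{clock}$, the pure formula $\fm{const}(p)$ says that all traces currently agree on~$p$.
Indeed, suppose that $e$ is currently false, the other case being symmetric.
The second conjunct holds with $k=0$.
The first holds with $k=0$ if and only if no trace has $p$, and with some $k\ge1$ if and only if all traces have~$p$.

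\section{Classification of Satisfiability with First-Order Definable Atoms}

\subsection{Lower Bounds}

All our reductions use atoms for one purpose: the presence of certain traces has to force the presence of others.
The following definition isolates what is needed.

\begin{definition}\label{def:trigger}
Let $\kappa$ be a cardinal with $1\le\kappa\le2^{\aleph_0}$.
A formula $\gamma$ over a finite set $P\cup\{b\}$ of propositions, where $b\notin P$, is a \emph{trigger of size $\kappa$} if the following hold.
\begin{enumerate}
\item[(T1)] Every model of $\gamma$ contains a trace $t$ with $b\in t(0)$.
\item[(T2)] There are $x\in(2^P)^\omega$ and $y_j\in(2^P)^\omega$, for $j<\kappa$, such that $\{s_j,t_j\mid j<\kappa\}\models\gamma$ whenever these traces are pairwise distinct and
\[
s_j\res P=x,\quad b\notin s_j(0),\qquad t_j\res P=y_j,\quad b\in t_j(0).
\]
\end{enumerate}
\end{definition}

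\begin{lemma}\label{lem:trigger}
Let $\D$ be a finite set of FO atoms.
If $\D$ is not hereditary, then $\LTL(\D)$ contains a trigger of finite size without temporal operators.
If $\D$ is not hereditary at infinity, then $\LTL(\D)$ contains a trigger of size $\aleph_0$.
\end{lemma}
\begin{proof}
Write $|\mu|=\sum_v\mu(v)$.
Suppose first that $\mu\in D$ and $\mathbf 0\notin D$ for some $D\in\D$.
By truncating at $q$, we may assume that $|\mu|$ is finite.
Then $b\lor\neg b\lor(b\land D(\bar p))$ is a trigger of every size $\kappa\ge|\mu|$.
Its last part cannot be empty, which gives (T1), and $|\mu|$ of the traces $t_j$ can realise $\mu$, which gives (T2).

Otherwise, Definition~\ref{def:hereditary} fails because, for each $c\in\{1,\dots,q\}$, there are $D_c\in\D$, $\mu_c\in D_c$, and $v_c$ with $c\cdot v_c\notin D_c$.
Here, $\mu_c(v_c)\ge1$ for the first claim and $\mu_c(v_c)=\infty$ for the second.
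Take disjoint tuples $\bar p_c$ of distinct propositions.
Let $[\bar p_c=v_c]$ be the conjunction of literals saying that $\bar p_c$ has value $v_c$, and put
\[
\gamma_0:=\bigwedge_{c=1}^{q}\bigl(b\lor[\bar p_c=v_c]\bigr)\land\bigl(b\lor D_c(\bar p_c)\bigr).
\]
Suppose that $T$ is a model in which no trace starts with~$b$.
Then all of $T$ goes to the right in each split.
For $c=\min(|T|,q)$, this gives $c\cdot v_c\in D_c$, a contradiction.
So (T1) holds.

For (T2), let $x$ start with the value $v_c$ on each $\bar p_c$.
In the infinite case, take $\kappa=\aleph_0$.
For each $c$, choose the initial values of $\bar p_c$ on the $y_j$ so that some set of the $t_j$ contains each value $v\ne v_c$ exactly $\mu_c(v)$ times.
Together with all $s_j$, this set has profile $\mu_c$.
The remaining traces satisfy~$b$.
Hence $\gamma_0$ is a trigger.

In the finite case, truncate each $\mu_c$ at $q$ and let $\kappa=\max_c|\mu_c|$.
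Choose the $y_j$ so that, for each $c$, some set of the $t_j$ realises $\mu_c$ with one occurrence of $v_c$ removed.
Then $\{s_i\}\cup\{t_j\mid j<\kappa\}\models\gamma_0$ for every $i<\kappa$.
So the splitjunction $\gamma_0\lor\dots\lor\gamma_0$ with $\kappa$ disjuncts satisfies (T2).
It inherits (T1), because some part of a split of a non-empty team is non-empty.
\end{proof}

Fix a trigger of size $\kappa$.
Let $\gamma^{(h)}$ be a copy of it over its own fresh propositions, with $b^{(h)}$ in place of~$b$.
For guards $\alpha,\beta$, put
\[
\fm{force}_h(\alpha,\beta):=(\alpha\lor\beta)\sel\bigl(\gamma^{(h)}\land(b^{(h)}\to\beta)\bigr).
\]
Conditions (T1) and (T2) translate as follows.
\begin{enumerate}
\item[(F1)] If a team satisfies $\fm{force}_h(\alpha,\beta)$ and has a trace satisfying $\alpha$, then it has a trace satisfying~$\beta$.
\item[(F2)] If $\alpha$ and $\beta$ select disjoint sets of $\kappa$ traces each, then $\fm{force}_h(\alpha,\beta)$ can be made true by setting the propositions of copy $h$ on these traces, from the current position onwards.
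\end{enumerate}
For (F2), the traces must remain distinct.
In every model constructed below, we therefore reserve infinitely many unused propositions and label each trace, at all positions, with its own subset of them.

The next two reductions also evaluate triggers on the empty team.
There, we replace $\gamma$ by $\neg u\land(\gamma\U u)$ for a fresh~$u$.
This formula holds in $\emptyset$ and implies $\gamma$ on non-empty teams.
It satisfies (T2) once $u$ is added at position~$1$ of $x$ and of all~$y_j$.

\begin{lemma}\label{lem:sigma11hard}
Let $\D$ be any set of atoms.
If $\LTL(\D)$ contains a trigger of infinite size, then $\TSAT(\D)$ is $\Sigma^1_1$-hard, and some satisfiable formula has no finite model.
\end{lemma}
\begin{proof}
We reduce from Proposition~\ref{prop:tiling}(1).
Each trace has two \emph{tracks} $j\in\{0,1\}$, and the proposition $d^j$ says that track $j$ currently shows the tile~$d$.
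Let $\fm{tiles}$ be the flat formula saying that each track always shows exactly one tile.
A trace with the marker $m$ at position $n$ will carry row $n$ on track $n\bmod2$, starting at position~$n$.
It will carry row $n+1$ on the other track, starting at position $n+1$.
With $e_0:=e$ and $e_1:=\neg e$, define
\begin{align*}
\fm{hor}_j&:=\bigvee_{(d,d')\in\Hor}\bigl(d^j\land\X d'^{\,j}\bigr),\qquad
\fm{ver}_j:=\bigvee_{(d,d')\in\Ver}\bigl(d^j\land\X d'^{\,1-j}\bigr),\\
\fm{step}_j&:=\bigl((e_j\land m)\sel\G(\fm{hor}_j\land\fm{ver}_j)\bigr)\\
&\qquad\land\Bigl(\bigl(e_j\land(m\lor\X m)\bigr)\sel\X\G\bigwedge_{d\in\Delta}\fm{const}(d^{1-j})\Bigr)\\
&\qquad\land\fm{force}_j(e_j\land m,\;e_j\land\X m),\\
\varphi&:=\fm{clock}\land\fm{tiles}\land\fm{force}_2(\neg m,m)\land(m\sel\G\F d_0^0)\land\G(\fm{step}_0\land\fm{step}_1).
\end{align*}
An empty splitjunction is read as $e\land\neg e$.

Let $T$ be a model of $\varphi$.
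By (F1) for $\fm{force}_2$, some $t_0\in T$ has $m$ at position~$0$.
If $t_n\in T$ has $m$ at position $n$, then (F1) for $\fm{force}_{n\bmod2}$ at time $n$ yields $t_{n+1}\in T$ with $m$ at position $n+1$.
Let $f(i,n)$ be the tile on track $j=n\bmod2$ of $t_n$ at position $n+i$.
By the second conjunct of $\fm{step}_j$ at time $n$, the traces $t_n$ and $t_{n+1}$ agree on track $1-j$ from position $n+1$ onwards.
So this track of $t_n$ shows $f(i,n+1)$ at position $n+i+1$.
The first conjunct now says that $f$ respects $\Hor$ and $\Ver$.
Since $t_0\models\G\F d_0^0$, the tile $d_0$ recurs in row~$0$.

Conversely, let $f$ be such a tiling.
For each $n$, take a set $T_n$ of $\kappa$ traces.
They have $e$ exactly at the even positions and $m$ exactly at position~$n$.
They carry rows $n$ and $n+1$ as described, with arbitrary tiles at earlier positions.
Let $T=\bigcup_nT_n$.

At time $n$, the guards of $\fm{step}_j$ select nothing if $j\ne n\bmod2$.
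For $j=n\bmod2$, the guards $e_j\land m$ and $e_j\land\X m$ select $T_n$ and $T_{n+1}$, respectively, and we apply (F2) to copy~$j$.
These choices do not conflict, as the two pairs to which a set $T_n$ can belong use different copies.
Finally, $T_0$ and $T\setminus T_0$ both have $\kappa$ traces, because $\kappa$ is infinite.
So (F2) applies to $\fm{force}_2$.
The pure conjuncts hold by construction, and $T\models\varphi$.

This team also satisfies the flat formula $\G(m\to\X\G\neg m)$.
If that formula is added as a conjunct, then the traces $t_0,t_1,\dots$ found above are distinct, so all models are infinite.
\end{proof}

The size of the trigger mattered only for $\fm{force}_2$, where infinitely many rows jointly force the first one.
With a finite trigger, we can still let finitely many rows force each other in a cycle.

\begin{lemma}\label{lem:sigma01hard}
Let $\D$ be a finite set of FO atoms that is not hereditary.
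Then $\TSAT(\D)$ is $\Sigma^0_1$-hard, even for formulas with no atom below $\G$ or~$\R$.
\end{lemma}
\begin{proof}
We reduce from Proposition~\ref{prop:tiling}(2), using the finite trigger of Lemma~\ref{lem:trigger} and the formulas of the previous proof.
A new proposition $w$ holds until the marker has been seen, and a new proposition $\ell$ remembers a marker at position~$0$.
Put
\begin{align*}
\fm{last}&:=(w\to m)\land\fm{force}_2(m,\ell)\land\bigwedge_{j\in\{0,1\}}\bigl((e_j\land m)\sel(d_1^j\land\G\,\fm{hor}_j)\bigr),\\
\varphi&:=\fm{clock}\land\fm{tiles}\land w\land\G\bigl(w\to(m\lor\X w)\bigr)\land(\ell\to m)\land\G(\X\ell\to\ell)\\
&\qquad\land(m\to d_0^0)\land\bigl((\fm{step}_0\land\fm{step}_1)\U\fm{last}\bigr).
\end{align*}

Let $T$ be a model, and let $N$ witness the final until.
Every trace has $m$ at some position $n\le N$: otherwise it would have $w$ up to position $N$ and violate $w\to m$ there.
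Starting from any trace, repeated use of (F1) gives a trace with $m$ at position~$N$.
Then $\fm{force}_2$ gives a trace with $\ell$ at position~$N$.
This trace $t_0$ has $\ell$, and hence $m$, at position~$0$.
From $t_0$ we obtain $t_1,\dots,t_N$ and define $f$ as before.
The formulas $\fm{step}_j$ give all tiling constraints except the horizontal ones in row~$N$.
Those, and $f(0,N)=d_1$, follow from $\fm{last}$.
Also, $f(0,0)=d_0$.

Conversely, a tiling of the strip has $N\ge1$, since $d_0\ne d_1$.
Take $T_0,\dots,T_N$ as before, with arbitrary tiles in place of row $N+1$.
On $T_n$, let $w$ hold exactly at the positions up to~$n$.
Let $\ell$ hold everywhere on $T_0$ and nowhere else.
Apply (F2) to $(T_n,T_{n+1})$ at each time $n<N$, and to $(T_N,T_0)$ with copy~$2$ at time~$N$.
The resulting team satisfies $\varphi$, with witness~$N$.
\end{proof}

\subsection{Upper Bounds}

The next three lemmas also cover HyperLTL atoms, for use in Section~\ref{sec:hyper}.
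The first treats teams of bounded size by expanding splits over sets of indices, an idea that Virtema et al.~\cite{VHFKY21} use for $k$-coherent formulas.

\begin{lemma}\label{lem:bounded}
Fix a finite set $\D$ of FO atoms and HyperLTL atoms.
Whether $\varphi\in\LTL(\D)$ has a model with at most $k$ traces can be decided in space polynomial in $2^k$ and $|\varphi|$.
\end{lemma}
\begin{proof}
Let $P$ be the set of propositions of $\varphi$.
We describe traces $t_1,\dots,t_k$, not necessarily distinct, by a single word.
At position $n$, it has $p^i$ if $p\in t_i(n)\cap P$, and it has $s_{ij}$ if $t_i(n)=t_j(n)$.
At each position, the $s_{ij}$ then form an equivalence relation, and equivalent indices agree on~$P$.
This condition is expressible in LTL.
Every word satisfying it describes some $k$ traces: use fresh propositions $a_1,\dots,a_k$, and put $a_j$ into $t_i(n)$ exactly if $s_{ij}$ holds at~$n$.

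For each subformula $\psi$ and each $I\subseteq\{1,\dots,k\}$, we define a classical LTL formula $\psi_I$ that holds at $n$ if and only if $\{t_i[n,\infty)\mid i\in I\}\models\psi$.
A literal becomes a conjunction over~$I$.
In an atom, the quantifiers become conjunctions and disjunctions over $I$, and equality of traces $i$ and $j$ becomes $\G s_{ij}$.
Further,
\[
(\psi\lor\chi)_I:=\bigvee_{I_1\cup I_2=I}(\psi_{I_1}\land\chi_{I_2}).
\]
The translation commutes with all other operators, with $\bor$ becoming classical disjunction.
After naming each $\psi_I$ by a fresh proposition, we obtain an instance of classical LTL satisfiability whose length is polynomial in $2^k$ and $|\varphi|$.
\end{proof}

Next comes a L\"owenheim--Skolem argument; compare~\cite[Lemma~5]{VHFKY21}, which bounds the number of subteams needed in an evaluation.

\begin{lemma}\label{lem:submodel}
Let $T$ be a model of $\varphi\in\LTL(\D)$.
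\begin{enumerate}
\item If $\D$ consists of FO atoms and HyperLTL atoms, then $\varphi$ has a countable model.
\item If $\D$ consists of FO atoms and some $T[n,\infty)$ is finite, then $\varphi$ has a finite model.
\item Fix a finite set $\D$ of FO atoms. If no atom occurs below $\G$ or $\R$, then $\varphi$ has a finite model. If none occurs below $\U$ either, then it has a model with $O(|\varphi|)$ traces.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{support} for $S\models\psi$ is a set of partial functions of finite arity on $S$, constants included, such that every subteam of $S$ closed under them satisfies~$\psi$.
We construct supports by induction.

A pure formula has the empty support.
For an FO atom, take as constants $\min(\mu(v),q)$ traces of each value~$v$.
For a HyperLTL atom, take Skolem functions.
For a conjunction, take the union of the two supports, and for $\bor$, take the support of a true disjunct.
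For a split $S=S_1\cup S_2$, take the union of the supports for $S_1$ and~$S_2$.
A closed subteam $S'$ then splits into $S'\cap S_1$ and $S'\cap S_2$.

For a temporal operator, take a support for each requirement $S[k,\infty)\models\chi$.
Lift each of its functions $g$ to $S$ by mapping $(t_1,\dots,t_a)$ to some $t\in S$ with
\[
t[k,\infty)=g\bigl(t_1[k,\infty),\dots,t_a[k,\infty)\bigr),
\]
whenever the right-hand side is defined.
If $S'$ is closed under the lifted functions, then $S'[k,\infty)$ is closed under the original ones.
So all lifted functions together form a support.

The resulting support for $T\models\varphi$ is countable.
Closing one trace of $T$ under it proves the first item.
With FO atoms, the support consists of constants, and counting the requirements proves the third.

For the second item, note that having a finite suffix passes to subteams and to suffixes.
Modify the temporal step for a team $S$ with finite $S[n,\infty)$ as follows.
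Lift only the supports for requirements with $k<n$, and add one constant for each element of $S[n,\infty)$.
A closed subteam $S'$ has $S'[k,\infty)=S[k,\infty)$ for all $k\ge n$, so it meets the remaining requirements.
All supports are now finite sets of constants.
\end{proof}

\begin{lemma}\label{lem:sigma11}
Satisfiability with FO atoms and HyperLTL atoms is in $\Sigma^1_1$, even if the definitions of the atoms are part of the input.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:submodel}(1), it suffices to quantify existentially over a sequence $(t_i)_{i\in\N}$ of traces, which is coded by one set of numbers.
Consider the statement $\{t_i[n,\infty)\mid i\in I\}\models\psi$ as a relation between this code, a set $I\subseteq\N$, and a number~$n$.
For literals and atoms, the relation is arithmetical.
The other clauses of the semantics use only conjunction, disjunction, number quantifiers, and existential quantifiers over sets of indices.
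The class $\Sigma^1_1$ is effectively closed under these operations.
\end{proof}

We now use Definition~\ref{def:hereditary}.
The idea is to replace a model by $c$ copies of one trace.
For atoms that are only hereditary at infinity, no trace of the model need be suitable, and we use a limit of its traces instead.

\begin{lemma}\label{lem:collapse}
Let $\D$ be a finite set of FO atoms, and let $\varphi\in\LTL(\D)$ be satisfiable.
\begin{enumerate}
\item If $\D$ is hereditary with constant $c$, then $\varphi$ has a model with $c$ traces.
\item If $\D$ is hereditary at infinity, then $\varphi$ has a finite model.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ be a model, let $P$ be the set of propositions of $\varphi$, and let $c$ be the constant from Definition~\ref{def:hereditary}.
For the first item, let $\mathcal U$ be any ultrafilter on~$T$.
For the second, we may assume by Lemma~\ref{lem:submodel}(2) that every $T[n,\infty)$ is infinite.
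Then the sets $S\subseteq T$ for which some $S[n,\infty)$ is finite form a proper ideal.
Let $\mathcal U$ be an ultrafilter disjoint from this ideal, so that $S[n,\infty)$ is infinite for all $S\in\mathcal U$ and all~$n$.

As $P$ is finite, for each $n$ there is exactly one $t^*(n)\subseteq P$ with
\[
L_n:=\{t\in T\mid t(n)\cap P=t^*(n)\}\in\mathcal U .
\]
Let $Z$ consist of $c$ copies of $t^*$, each labelled everywhere with its own fresh proposition.
Every $Z[n,\infty)$ has exactly $c$ traces.
We show by induction on the subformulas $\psi$ of $\varphi$ that
\[
S\in\mathcal U\ \text{ and }\ S[n,\infty)\models\psi\qquad\text{imply}\qquad Z[n,\infty)\models\psi .
\]
Taking $S=T$ and $n=0$ then proves both items.

For a literal, the claim holds because $S\cap L_n$ is non-empty.
For an atom $D(\bar p)$, let $\mu\in D$ be the profile of $S[n,\infty)$, and let $v$ be the value of $\bar p$ in $t^*(n)$.
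All traces of $(S\cap L_n)[n,\infty)$ start with the value $v$, and $S\cap L_n\in\mathcal U$.
So $\mu(v)\ge1$ in the first item, and $\mu(v)=\infty$ in the second.
Either way $c\cdot v\in D$, and this is the profile of $Z[n,\infty)$.

For $\psi_1\lor\psi_2$, let $S[n,\infty)=Y_1\cup Y_2$ with $Y_i\models\psi_i$.
The sets $S_i=\{t\in S\mid t[n,\infty)\in Y_i\}$ cover $S$, so one of them, say $S_1$, is in~$\mathcal U$.
Since $S_1[n,\infty)=Y_1$, the induction hypothesis gives $Z[n,\infty)\models\psi_1$.
Lemma~\ref{lem:basic}(1) gives $\emptyset\models\psi_2$, so $Z[n,\infty)$ satisfies the splitjunction.

The cases $\land$ and $\bor$ are immediate.
For a temporal operator, apply the induction hypothesis to each requirement, keeping the same set~$S$.
\end{proof}

The bounds now match in all three cases.

\begin{theorem}\label{thm:main}
Let $\D$ be a finite set of FO atoms.
\begin{enumerate}
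\item If $\D$ is hereditary, then $\TSAT(\D)$ is $\PSPACE$-complete. The size of a smallest model is bounded by a constant depending only on $\D$.
\item If $\D$ is hereditary at infinity but not hereditary, then $\TSAT(\D)$ is $\Sigma^0_1$-complete. Every satisfiable formula has a finite model, but no computable function of the formula bounds the size of a smallest one.
\item Otherwise, $\TSAT(\D)$ is $\Sigma^1_1$-complete. Every satisfiable formula has a countable model, and some have no finite one.
\end{enumerate}
Which case applies is decidable from the definitions of the atoms.
The same classification holds if Boolean disjunction is added.
\end{theorem}
\begin{proof}
In the first case, hardness is inherited from pure formulas~\cite{KMVZ18,SC85}.
The rest follows from Lemma~\ref{lem:collapse}(1) and Lemma~\ref{lem:bounded} with $k=c$.

In the second case, hardness is Lemma~\ref{lem:sigma01hard}.
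By Lemma~\ref{lem:collapse}(2), running the algorithm of Lemma~\ref{lem:bounded} for $k=1,2,\dots$ is a semi-decision procedure.
A computable bound on $k$ would turn it into a decision procedure.

The third case follows from Lemmas~\ref{lem:trigger}, \ref{lem:sigma11hard}, \ref{lem:submodel}(1), and~\ref{lem:sigma11}.
Decidability of the case distinction was noted after Definition~\ref{def:hereditary}.
\end{proof}

\begin{corollary}\label{cor:atoms}
\leavevmode
\begin{enumerate}
\item For every finite set $\D$ of dependence and independence atoms, $\TSAT(\D)$ is $\PSPACE$-complete.
\item $\TSAT(\{\mathrm{key}\})$ and $\TSAT(\{\mathrm{anon}\})$ are $\PSPACE$-complete, whereas $\TSAT(\{\mathrm{key},\mathrm{anon}\})$ is $\Sigma^0_1$-complete.
\item Satisfiability with unary inclusion atoms $p\subseteq p'$ is $\Sigma^1_1$-complete. It remains so with Boolean disjunction and inclusion atoms of any arity that have LTL formulas as arguments, which is the setting of~\cite{VHFKY21}.
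\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to Example~\ref{ex:atoms}.
For the last statement, an inclusion atom with LTL arguments is a $\forall\exists$ sentence of HyperLTL, so Lemma~\ref{lem:sigma11} applies.
The weak until used in~\cite{VHFKY21} is expressed by $\G\psi\bor(\psi\U\chi)$.
\end{proof}

\section{Restrictions}

The undecidability proofs evaluate atoms at unboundedly many points in time.
Keeping atoms outside the temporal operators restores decidability, but it never restores the $\PSPACE$ bound.
The reason is that a subteam of $2k$ groups of traces can store a $k$-bit address.

\begin{lemma}\label{lem:expspace}
Let $\D$ be a finite set of FO atoms that is not hereditary.
Then $\TSAT(\D)$ is $\EXPSPACE$-hard for formulas with no atom below a temporal operator.
\end{lemma}
\begin{proof}
We reduce from Proposition~\ref{prop:tiling}(3), using the finite trigger of Lemma~\ref{lem:trigger} in its original form without temporal operators.
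Cell $(i,n)$ is represented by position $n2^k+i$.
The formula $\varphi$ contains flat conjuncts of polynomial length that say the following about each trace.
\begin{itemize}
\item The propositions $z_0,\dots,z_k$ form a binary counter that shows the position modulo $2^{k+1}$. Thus $z_0,\dots,z_{k-1}$ give the column, and $z_k$ gives the parity of the row.
\item At each position, exactly one proposition $d\in\Delta$ holds, and the first is $d_0$. Unless $z_0,\dots,z_{k-1}$ all hold, the current and the next tile are in $\Hor$.
\item Exactly one of $g_0,\dots,g_{2k-1}$ holds, and it is the same one at all positions. Its index is the \emph{group} of the trace.
\end{itemize}
Further conjuncts are
\[
\fm{clock},\qquad\G\bigwedge_{d\in\Delta}\fm{const}(d),\qquad\bigwedge_{h<2k}\fm{force}_h\bigl(g_h,\,g_{(h+1)\bmod2k}\bigr).
\]
So in every model all traces show the same tiles, and by (F1) all groups are non-empty.

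It remains to express the vertical constraints.
Consider the guard
\[
\fm{match}:=\bigvee_{l<k}\bigl((g_{2l}\land\neg z_l)\lor(g_{2l+1}\land z_l)\bigr).
\]
In column $i$, it selects exactly the groups $2l+i_l$ for $l<k$, where $i_l$ is bit $l$ of~$i$.
As these groups are non-empty, the selected team satisfies $\fm{match}$ at a later position if and only if that position is again in column~$i$.
For each $d\in\Delta$ and each literal $\rho\in\{z_k,\neg z_k\}$, add the conjunct
\[
\G\Bigl((\fm{match}\land d\land\rho)\sel\Bigl(\rho\U\Bigl(\neg\rho\U\Bigl(\neg\rho\land\fm{match}\land\bigvee_{(d,d')\in\Ver}d'\Bigr)\Bigr)\Bigr)\Bigr).
\]
At cell $(i,n)$, the selected team is empty unless $d$ is the current tile and $\rho$ holds in row~$n$.
In that case, the outer until can only end at the first cell of row $n+1$, and the inner until can only end within that row.
Because of $\fm{match}$, it can only end at $(i,n+1)$.
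These conjuncts therefore say exactly that $\Ver$ is respected.

Thus every model yields a tiling.
Conversely, given a tiling, write it on $\kappa$ traces per group and apply (F2) to each of the $2k$ copies of the trigger.
\end{proof}

\begin{theorem}\label{thm:restricted}
Let $\D$ be a finite set of FO atoms that is not hereditary.
\begin{enumerate}
\item For formulas with no atom below $\G$, $\U$, or $\R$, satisfiability is $\EXPSPACE$-complete. The same holds for formulas with no atom below any temporal operator.
\item For formulas with no atom below $\G$ or $\R$, satisfiability is $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bounds are Lemmas~\ref{lem:expspace} and~\ref{lem:sigma01hard}.
The upper bounds follow from Lemmas~\ref{lem:submodel}(3) and~\ref{lem:bounded}.
\end{proof}

\section{Hyperproperties and HyperLTL Sentences as Atoms}\label{sec:hyper}

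One might hope to find a better trade-off among atoms that inspect whole traces.
The next theorem limits this hope without any assumption on how the atoms are defined.
There is no middle case here, because a hyperproperty atom cannot count traces that agree on its arguments.

\begin{theorem}\label{thm:general}
Let $\D$ be any set of hyperproperty atoms.
If some satisfiable $\LTL(\D)$-formula has no one-trace model, then $\TSAT(\D)$ is $\Sigma^1_1$-hard, and some satisfiable formula has no finite model.
\end{theorem}
\begin{proof}
Let $\theta$ be such a formula, and let $Q$ be its set of propositions.
With fresh $e$ and $b$, put
\[
\gamma:=\theta\land\fm{clock}\land\Bigl(b\lor\G\bigwedge_{p\in Q}\fm{const}(p)\Bigr).
\]
If no trace of a model of $\gamma$ starts with $b$, then all its traces have the same restriction to~$Q$.
By Lemma~\ref{lem:basic}(2), any one of them forms a model of $\theta$, a contradiction.
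So (T1) holds.

For (T2), let $Y$ be the restriction to $Q$ of a model of $\theta$, and let $\kappa=\max(\aleph_0,|Y|)$.
Choose $x\in Y$, let $(y_j)_{j<\kappa}$ enumerate $Y$ with repetitions allowed, and add $e$ at the even positions of all these sequences.
A team as in (T2) has restriction $Y$ to $Q$, so it satisfies $\theta$ by Lemma~\ref{lem:basic}(2).
It also satisfies $\fm{clock}$, and the splitjunction holds with the $t_j$ on the left and the $s_j$ on the right.
Hence $\gamma$ is a trigger of infinite size, and Lemma~\ref{lem:sigma11hard} applies.
\end{proof}

The theorem also covers new connectives.
Consider a team logic that contains the literals and is closed under the LTL connectives and under renaming of propositions.
Suppose that the truth of each formula depends only on the restriction of the team to finitely many propositions.
Then each formula can be regarded as a hyperproperty atom.
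So the logic has one-trace models for all satisfiable formulas, or its satisfiability problem is $\Sigma^1_1$-hard.

For HyperLTL atoms, the dividing line can be read off each atom separately.

\begin{theorem}\label{thm:hyperltl}
Let $\D$ be a finite set of HyperLTL atoms.
If each atom in $\D$ is preserved under taking subteams with at most one trace, then $\TSAT(\D)$ is $\PSPACE$-complete.
Otherwise, it is $\Sigma^1_1$-complete.
\end{theorem}
\begin{proof}
In the first case, the preservation property extends to all formulas by induction; for a split, intersect both parts with the subteam.
So Lemma~\ref{lem:bounded} with $k=1$ gives the upper bound, and pure formulas give the lower bound.

In the second case, Lemma~\ref{lem:sigma11} gives the upper bound.
By Theorem~\ref{thm:general}, it remains to find a satisfiable formula without a one-trace model.
There are $H\in\D$ and $Y\in H$ such that $\emptyset\notin H$, or $\{x\}\notin H$ for some $x\in Y$.

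If $\emptyset\notin H$, take $(a\land H(\bar p))\lor(\neg a\land H(\bar p))$.
Two copies of $Y$, one with $a$ and one without, form a model.
In every model, the two parts are disjoint and non-empty.

Now let $\{x\}\notin H$.
Take the definition of $H$, drop its quantifiers and trace variables, and negate it.
This gives an LTL formula $\alpha$, which we put into negation normal form, that holds on a sequence $y$ if and only if $\{y\}\notin H$.
For disjoint tuples $\bar p,\bar p'$, take
\[
H(\bar p)\land H(\bar p')\land\bigl(\alpha(\bar p)\lor\alpha(\bar p')\bigr).
\]
By the choice of $\alpha$, no one-trace team satisfies this formula.
Consider the team $(\{x\}\times Y)\cup(Y\times\{x\})$, whose two coordinates give the values of $\bar p$ and~$\bar p'$.
Both of its projections are~$Y$.
By Lemma~\ref{lem:basic}(2), its two displayed parts satisfy $\alpha(\bar p)$ and $\alpha(\bar p')$, respectively.
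So it is a model.
\end{proof}

Krebs et al.~\cite{KMVZ18} separate HyperLTL from LTL under team semantics by the sentence $\exists\pi.\,p_\pi$.
This sentence fails in the empty team, while universal sentences are preserved under all subteams.

\begin{corollary}
Adding $\exists\pi.\,p_\pi$ as an atom makes satisfiability $\Sigma^1_1$-complete.
Adding finitely many universal HyperLTL sentences as atoms leaves it $\PSPACE$-complete.
\end{corollary}

\section{Conclusion}

Among finite sets of FO atoms, the $\PSPACE$ bound for synchronous satisfiability extends exactly to the hereditary ones.
Every other such set leads to an undecidable problem, whose degree depends on whether the atoms can force an infinite team.
Several questions remain.
\begin{enumerate}
\item Our reductions rely on all traces advancing together. Is there a similar classification for the asynchronous semantics of~\cite{KMVZ18,KSV23}?
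\item The limit trace in Lemma~\ref{lem:collapse} need not inherit LTL properties such as $\F p$ from the individual traces. What becomes of the middle case if atoms that count traces may take LTL formulas as arguments?
\item Theorems~\ref{thm:main} and~\ref{thm:general} do not cover atoms that count without a threshold, such as ``at least half of the traces satisfy $p$''. Which complexities arise for them?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{CFKMRS14}
M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and C.~S\'anchez.
Temporal logics for hyperproperties. In \emph{POST}, 2014.

\bibitem{CS10}
M.~R. Clarkson and F.~B. Schneider.
Hyperproperties. \emph{Journal of Computer Security} 18(6), 2010.

\bibitem{vEB97}
P.~van Emde Boas.
The convenience of tilings. In \emph{Complexity, Logic, and Recursion Theory}. Marcel Dekker, 1997.

\bibitem{FH16}
B.~Finkbeiner and C.~Hahn.
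Deciding hyperproperties. In \emph{CONCUR}, 2016.

\bibitem{FZ17}
B.~Finkbeiner and M.~Zimmermann.
The first-order logic of hyperproperties. In \emph{STACS}, 2017.

\bibitem{FKTZ21}
M.~Fortin, L.~B. Kuijer, P.~Totzke, and M.~Zimmermann.
HyperLTL satisfiability is $\Sigma^1_1$-complete, HyperCTL$^*$ satisfiability is $\Sigma^2_1$-complete. In \emph{MFCS}, 2021.

\bibitem{G12}
P.~Galliani.
Inclusion and exclusion dependencies in team semantics: On some logics of imperfect information. \emph{Annals of Pure and Applied Logic} 163(1), 2012.

\bibitem{GV13}
E.~Gr\"adel and J.~V\"a\"an\"anen.
Dependence and independence. \emph{Studia Logica} 101(2), 2013.

\bibitem{H85}
D.~Harel.
Recurring dominoes: Making the highly undecidable highly understandable. \emph{Annals of Discrete Mathematics} 24, 1985.

\bibitem{KSV23}
J.~Kontinen, M.~Sandstr\"om, and J.~Virtema.
Set semantics for asynchronous TeamLTL: Expressivity and complexity. In \emph{MFCS}, 2023. arXiv:2304.10915.

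\bibitem{KMVZ18}
A.~Krebs, A.~Meier, J.~Virtema, and M.~Zimmermann.
Team semantics for the specification and verification of hyperproperties. In \emph{MFCS}, 2018. arXiv:1709.08510.

\bibitem{KMVZ24}
A.~Krebs, A.~Meier, J.~Virtema, and M.~Zimmermann.
Synchronous team semantics for temporal logics. arXiv:2409.18667.

\bibitem{K15}
A.~Kuusisto.
A double team semantics for generalized quantifiers. \emph{Journal of Logic, Language and Information} 24(2), 2015.

\bibitem{L20}
M.~L\"uck.
On the complexity of linear temporal logic with team semantics. \emph{Theoretical Computer Science} 837, 2020. arXiv:2004.12682.

\bibitem{SC85}
A.~P. Sistla and E.~M. Clarke.
The complexity of propositional linear temporal logics. \emph{Journal of the ACM} 32(3), 1985.

\bibitem{V07}
J.~V\"a\"an\"anen.
\emph{Dependence Logic}. Cambridge University Press, 2007.

\bibitem{VHFKY21}
J.~Virtema, J.~Hofmann, B.~Finkbeiner, J.~Kontinen, and F.~Yang.
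Linear-time temporal logic with team semantics: Expressivity and complexity. In \emph{FSTTCS}, 2021. arXiv:2010.03311.

\end{thebibliography}
\end{document}
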